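# The Price of a Linear V-Cycle: Width–Depth Laws for MgNO on Stratified Media

Claude

*Autonomous unpublished manuscript*

## Abstract

The multigrid neural operator MgNO alternates linear V-cycles with activations on the finest grid. We ask how many channels it needs to map a stratified wave speed to the Helmholtz solution at frequency $\omega$, with a fixed worst-case relative error below one. One V-cycle with bilinear transfer operators and nine channels evaluates this map exactly. For MgNO with $L$ hidden layers in one dimension, we prove that the optimal width is $\Theta(\omega^{1/L})$, uniformly in $L$. With three hidden layers in dimension $D\le3$, it is $\Theta(\omega^{1/(D+2)})$. Directions in which neither the input nor the output varies therefore reduce the necessary width polynomially. For $D\ge2$ and $L\ge4$, we obtain polynomial bounds whose exponents differ. The lower bounds hold in exact arithmetic, on every grid, for all weights and all continuous activations. The upper bounds are attained with GELU on sufficiently fine grids.

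## 1 Introduction

Wave propagation through stratified material is a basic model in acoustics, seismology and optics. Its numerical solution is easy, since one only has to multiply $2\times2$ transfer matrices. It is thus a useful test for operator learning, because any difficulty comes from the architecture.

He, Liu and Xu (2024) prove a universal approximation theorem for networks whose weights are arbitrary bounded linear operators. They then obtain MgNO by restricting these weights to multi-channel V-cycles with no activation inside. Their theorem gives no estimate of the width and does not cover this restriction. We quantify what the restriction costs. The paper makes three contributions.

- We prove a polynomial lower bound on the width for stratified media of any fixed contrast. Below this width, the worst-case relative error is almost that of the zero network. No bound on weights, precision or Lipschitz constants is assumed.
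- We construct networks with matching exponents for every depth in one dimension, and for up to three hidden layers in two and three dimensions. For three layers on a square, the depth and dimension of the original Helmholtz experiment, the exponent for stratified media is $1/4$.
- We show that each extra grid level can serve as a hidden neuron. On sufficiently fine grids, our GELU networks therefore reach any accuracy without extra channels or layers.

## 2 Background and related work

**Neural operators.** Lanthaler and Stuart (2023) prove size lower bounds for classes of operators described only by their regularity. For the Helmholtz equation, Engquist and Zhao (2018) show that off-diagonal ranks of the Green's function grow with frequency in two and three dimensions. That obstruction is absent from our problem, whose one-dimensional Green's function has off-diagonal rank one.

**Multigrid.** U-Net (Ronneberger et al., 2015) and MgNet (He and Xu, 2019) apply activations on every level, and MgNO removes them from the cycle. The recent Helmholtz preconditioner of Jia et al. (2026) lets operators inside the cycle depend on the medium. Our separation gives a theoretical reason for designs of this kind.

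**Depth lower bounds.** The closest results concern sequence models. Merrill et al. (2024) show that standard state-space models of fixed depth and logarithmic precision cannot multiply in nonsolvable finite groups, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Heo et al. (2026) identify solvability as an obstruction to exact simulation, with an error lower bound for one layer and upper bounds for deep stacks. Zubić et al. (2026) prove a depth hierarchy for function composition at finite precision. Wagstaff et al. (2022) give a precision-free lower bound for a single sum of continuous features. Our bound is unconditional and precision-free, and it covers approximation at every depth.

The proof adapts round elimination (Miltersen et al., 1998) and the two-party view of interleaved group products (Gowers and Viola, 2015). The main new ingredient is Proposition 4.3, which replaces counting by a topological argument that can be iterated without loss. The constructions use Kolmogorov's superposition theorem (1957) and the density argument of Leshno et al. (1993).

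## 3 The optimal width of MgNO

### 3.1 The solution operator

Let $\Omega=(0,1)^D$ with $D\in\{1,2,3\}$, let $\omega\ge2$ be a power of two, and fix $\delta\in(0,1)$. The set $\mathcal C$ consists of the speeds $c(x_1)\in[1-\delta,1+\delta]$ that are constant on each *stratum* $[j/\omega,(j+1)/\omega)$. The field $u_c(x_1)$ solves
$$u''+\omega^2c^{-2}u=0,\qquad u'(0)+i\omega u(0)=2i\omega,\qquad u'(1)-i\omega u(1)=0 .$$
This describes a unit plane wave entering $\Omega$, with Neumann conditions on the lateral faces.

Put $\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\xi(x)=e^{-\omega x\mathsf J}(u,u'/\omega)^T$. The transfer matrix $M[x,y]\in G:=SL_2(\mathbb R)$ maps $\xi(y)$ to $\xi(x)$ for every solution of the differential equation. It satisfies $M[x,y]M[y,z]=M[x,z]$ and equals the identity on intervals where $c=1$. The boundary conditions give
$$\xi(x)=\tau\,M[x,1]\,(1,i)^T,\qquad \tau=\frac{2i}{(i,1)\,M[0,1]\,(1,i)^T}. \tag{1}$$
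The denominator has squared modulus $\|M[0,1]\|_F^2+2\ge4$. Hence $u_c$ is well defined and continuous in $c$, and $|\tau|\le1$.

### 3.2 Networks and the main theorem

The grid has $d^D$ cells, where $d\ge\omega$ is a power of two. Functions are sampled at cell centers, and $\|\cdot\|_d$ is the root mean square norm. An MgNO with $L$ hidden layers is
$$h^0=c,\qquad h^t=\sigma\big(\mathcal W^t_{Mg}h^{t-1}+\boldsymbol B^th^{t-1}+b^t\big)\quad(t=1{:}L),\qquad \mathcal G(c)=\mathcal W^{L+1}_{Mg}h^L .$$
Here $\sigma$ is GELU, $\boldsymbol B^t$ acts pointwise, and the two output channels represent a complex field.

A cycle $\mathcal W_{Mg}$ starts from $f^1=K^0*f$. On level $\ell$, of spacing $h_\ell=2^{\ell-1}/d$, it applies smoothing steps $u\leftarrow u+B*(f^\ell-A*u)$ starting from $u=0$. It then restricts the residual with stride two, adds the prolonged coarse correction, and smooths again.

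All kernels are free parameters. As in He, Liu and Xu (2024), they have side at most four, there are at most two pre- and two post-smoothing steps, and padding is zero, reflecting or circular. There are no normalization layers. The *width* $n$ is the largest number of channels on any level. A *relaxed* MgNO may replace $\sigma$, in each layer and at each cell, by a different continuous map $\mathbb R^n\to\mathbb R^n$.

Let $n^*$ be the least width of an MgNO with $L$ hidden layers, on any grid, such that
$$\sup_{c\in\mathcal C}\frac{\|\mathcal G(c)-u_c\|_d}{\|u_c\|_d}\le\epsilon . \tag{2}$$
Define
$$\mu=1+\sum_{j=0}^{L-2}D^j,\qquad \nu=1+\sum_{j=0}^{L-2}\sum_{i=0}^{j}(D-1)^i .$$

**Theorem 3.1.** *For $\delta,\epsilon\in(0,1)$ there is $\gamma=\gamma(\delta,\epsilon)>0$ such that, for all $L\ge1$ and all powers of two $\omega\ge2$,*
$$\gamma\,\omega^{1/L}\le n^*\le15\,\omega^{1/L}\qquad(D=1),$$
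$$\gamma^L\omega^{1/\mu}\le n^*\le24\,\nu\,\omega^{1/\nu}\qquad(D=2,3).$$
*The lower bounds also hold for relaxed networks. Networks within the upper bounds satisfy (2) with GELU on all sufficiently fine grids, and have zero error with relaxed activations on every grid.*

The resulting exponents of $\omega$ are as follows.

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|---|
| $D=1$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ |
| $D=2$ | $1$ | $1/2$ | $1/4$ | $[1/8,1/7]$ | $[1/16,1/11]$ |
| $D=3$ | $1$ | $1/2$ | $1/5$ | $[1/14,1/12]$ | $[1/41,1/27]$ |

**Sketch of the proof:** The message that a linear cycle sends from an interval to distant cells has low dimension and is a sum over the parts of that interval. We find a connected family of media on which this sum is constant while the transfer matrix still varies freely. Such families become the parts at the next layer. After $L$ rounds, the output is additive in two families, whereas the transmitted wave is nearly the product of two signs that they control. For the upper bound, cells at different transverse positions evaluate different terms of a Kolmogorov superposition, and the next cycle adds them. Details are in Appendices A and C.

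## 4 What a linear V-cycle can transmit

**Motivation.** The problem is solved by one cycle once the transfer operators may be bilinear. The following is the classical transfer-matrix method, arranged as a parallel prefix computation (Ladner and Fischer, 1980).

**Proposition 4.1.** *On every grid, one nine-channel V-cycle computes $u_c$ exactly if it may use bilinear transfer operators and continuous pointwise maps on the finest and coarsest levels.*

*Proof.* Each finest cell stores $c$ and the matrix that propagates $Y=(u,u'/\omega)^T$ from its right face to its left face. Restriction multiplies the matrices of two children adjacent in $x_1$. The root obtains $Y(1)\in\mathbb C^2$ from (1). Prolongation passes $Y$ to the right children, and the right child's matrix times $Y$ to the left children. Each finest cell then propagates $Y$ to its center. ∎

### 4.1 Far-field messages

For an interval $I$, let $3I$ be the concentric interval three times as long. A cell lies *over* $I$ if its first coordinate is in $I$.

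**Lemma 4.2.** *There is an absolute integer $C_1$ with the following property. Let $|I|=s$ and $3I\subset[0,1]$. For a cycle of width $n$, the block from the cells over $I$ to the cells not over $3I$ has rank at most $C_1ns^{1-D}$. On inputs that depend only on $x_1$, its rank is at most $C_1n$.*

Give $G$ the left-invariant Riemannian distance $\rho$ induced by the Frobenius norm. Write $|g|=\rho(1,g)$ and $G_R=\{g:|g|\le R\}$. A *continuum* is a nonempty compact connected subset of a Euclidean space. An *$\alpha$-family* is a continuum $X$ with a continuous map $M:X\to G$ such that every point of $G_{10}$ is within distance $\alpha$ of $M(X)$.

**Proposition 4.3.** *For every sufficiently small $\alpha>0$ there are integers $K_0,\Lambda$ with the following property. Let $r\ge1$ and $K\ge K_0r$. For $j=1{:}K$, let $(X_j,M_j)$ be an $\alpha$-family and let $\phi_j:X_j\to\mathbb R^r$ be continuous. Then there is a continuum $Y\subset\prod_jX_j$ such that:*

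1. *$\sum_j\phi_j$ is constant on $Y$;*
2. *$(Y,M_1\cdots M_K)$ is an $\alpha$-family;*
3. *$|M_1\cdots M_k|\le\Lambda$ on $Y$ for every $k\le K$.*

The parameter $\alpha$ is the same in the hypothesis and the conclusion, so the proposition can be applied any number of times.

### 4.2 Grid levels as neurons

Take $A=0$, one pointwise pre-smoothing step and no post-smoothing. Let $K^0$ be pointwise, and let transfers connect each cell $Q$ only to its children $Q_e$, $e\in\{0,1\}^D$. The cycle becomes
$$f^{\ell+1}_Q=\sum_eR^\ell_ef^\ell_{Q_e},\qquad u^\ell_{Q_e}=B^\ell f^\ell_{Q_e}+P^\ell_eu^{\ell+1}_Q .$$
We call this a *tree operator*. It never reads the padding. The identity and averaging over dyadic cubes of a given size are examples, and widths add under direct sums. A *tree network* has layers $h^t(x)=\Phi^t_x\big((V^th^{t-1})(x)\big)$, with tree operators $V^t$ and continuous maps $\Phi^t_x$. Its output is two channels of $h^L$. It is a relaxed MgNO.

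**Lemma 4.4.** *Consider a tree network of width $m$ with $L$ layers, and extend its output as a piecewise constant function. For any tolerance, on every sufficiently fine dyadic refinement, a GELU MgNO of width $m+D+2$ with $L$ hidden layers approximates this output uniformly over cells and over $c\in\mathcal C$.*

Proposition 4.3 is proved in Appendix B, and the two lemmas in Appendix D.

## Conclusion

For stratified Helmholtz problems, keeping the V-cycle linear raises the width at fixed depth from a constant to a power of the frequency. We determined this power in one dimension, and for up to three hidden layers in two and three dimensions. The exact power for $D\ge2$ and $L\ge4$ remains open.

These are worst-case statements about expressivity. The hard media depend on the network, so they do not bound the average error on a given benchmark. The GELU constructions may require extremely fine grids and large weights, and we do not claim that training finds them.

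## A Proof of the lower bounds in Theorem 3.1

Fix a relaxed network of width $n$. We will choose a small $\alpha=\alpha(\epsilon)$, and then a small negative power of two $\theta=\theta(\delta,\epsilon)$. We use the elementary facts
$$|gh|\le|g|+|h|,\qquad |g^{-1}|=|g|,\qquad |\exp v|\le\|v\|_F,\qquad \|g\|_{\rm op}\le e^{|g|}.$$
In particular, $-1=\exp(\pi\mathsf J)$ lies in $G_5$.

**1. A bounded number of strata realize $G_{10}$.** With $\mathsf S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, the equation reads
$$\xi'=\tfrac{\omega}{2}(1-c^{-2})\big(\mathsf Se^{2\omega x\mathsf J}-\mathsf J\big)\xi .$$
At $c\equiv1$, the derivative of $M$ with respect to the value of $1-c^{-2}$ on stratum $j$ is therefore
$$\tfrac12\big(\mathsf J-\sin(1)\,\mathsf Se^{(2j+1)\mathsf J}\big).$$
For three consecutive $j$, these are distinct points of a circle in an affine plane that misses the origin. They form a basis of $\mathfrak{sl}_2$.

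By the inverse function theorem, three consecutive strata realize every element of some ball $G_\zeta$, with $\zeta=\zeta(\delta)>0$. The radius does not depend on their position, since translation conjugates $M$ by a rotation. Subdividing geodesics shows that any $k_0=3\lceil10/\zeta\rceil$ consecutive strata realize all of $G_{10}$. Their cube of speeds is an $\alpha$-family.

**2. Nested blocks.** Let $N$ be the power of two in $[4K_0C_1n,\,8K_0C_1n)$. Set
$$s_L=\theta^L,\qquad s_{t-1}=s_t^D/N\quad(2\le t\le L),\qquad s_0=s_1/N .$$
Then $s_0=\theta^{LD^{L-1}}N^{-\mu}$. We show that (2) fails if
$$\omega s_0\ge k_0 . \tag{3}$$

The blocks of generation $L$ are $[s_L,2s_L)$ and $[4s_L,5s_L)$. Split each block of generation $t\ge1$ into pieces of length $4s_{t-1}$, and call the second quarter of each piece a child. The triples of the children are disjoint and lie in the parent. By (3), every block is a union of strata.

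Put $r_1=C_1n$, and $r_t=C_1ns_t^{1-D}$ for $t\ge2$. A block of generation $t$ has $s_t/(4s_{t-1})\ge K_0r_t$ children. We set $c=1$ except on the first $k_0$ strata of each block of generation zero.

**3. Elimination of one layer per generation.** We construct an $\alpha$-family $X_I$ of media on each block $I$ of generation $t$, with $M$ the transfer matrix across $I$. On $\prod_IX_I$ we require
$$h^t(c)=\text{const}+\sum_Ig_I(c|_I), \tag{4}$$
where each $g_I$ is continuous and supported over $3I$.

Step 1 gives the case $t=0$. Assume (4) for $t-1$, and let $I$ have generation $t$. Let $T_I$ be the block of $\mathcal W^t_{Mg}$ in Lemma 4.2. For the children $I'$ of $I$, the maps $\phi_{I'}=T_Ig_{I'}$ take values in a common space of dimension at most $r_t$. For $t=1$, this uses the fact that the input depends only on $x_1$.

Proposition 4.3 gives an $\alpha$-family $X_I\subset\prod_{I'}X_{I'}$ on which $\sum_{I'}\phi_{I'}$ is constant. Varying the medium within $X_I$ thus changes the pre-activation of layer $t$ only over $3I$. These triples are disjoint, and the activation is pointwise and continuous. This proves (4) for $t$.

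**4. Size of the fields.** For these media, $M[0,x]$ is a product of at most one complete block of generation $L$, at most $L$ partial products from Proposition 4.3(3), and part of a block of generation zero. Hence $|M[0,x]|$ and $|M[x,1]|$ are at most $C(\alpha,\delta)L$. By (1), $|u_c|\le\Lambda_1^L$ for some $\Lambda_1=\Lambda_1(\alpha,\delta)\ge1$.

For $x_1\ge6s_L$ we have $u_c=\tau e^{i\omega x_1}$. If $6\theta\Lambda_1^2\le1$, it follows that
$$\|u_c\|_d^2\le1+6\theta^L\Lambda_1^{2L}\le1+6\theta\Lambda_1^2 .$$

**5. Four media.** In each of the two families of generation $L$, choose media with transfer matrices within $\alpha$ of $+1$ and of $-1$. This gives four media $c^{ab}$, $a,b\in\{\pm1\}$. By (1), their transmission coefficients are $\tau=ab+O(\alpha)$.

By (4) and the linearity of the last cycle, $\sum_{a,b}ab\,\mathcal G(c^{ab})=0$. On the other hand, $\big|\sum_{a,b}ab\,u_{c^{ab}}\big|\ge4-O(\alpha)$ for $x_1\ge6s_L$. One of the four media therefore has relative error at least
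$$(1-O(\alpha))\left(\frac{1-6\theta}{1+6\theta\Lambda_1^2}\right)^{1/2}.$$
This exceeds $\epsilon$ when $\alpha$, and then $\theta$, are small enough.

**6. The width.** Consequently (2) forces $N^\mu>\omega\,\theta^{LD^{L-1}}/k_0$. For $D=1$ we have $\mu=L$, so $N>\theta\,\omega^{1/L}/k_0$. For $D=2,3$ we have $D^{L-1}\le3\mu$, so $N>\theta^{3L}\omega^{1/\mu}/k_0$. Since $N<8K_0C_1n$, both lower bounds follow. ∎

## B Proof of Proposition 4.3

Fix $C_0\ge1$ such that $|zgz^{-1}|\le C_0|g|$ for all $z\in G_5$ and $g\in G$. We use two facts.

- *Resetting.* If $|p|+|z|\le10$, every $\alpha$-family has a point $x$ with $\rho(pM(x),z)\le\alpha$. This follows from left invariance.
- *Boundary bumping* (Nadler, 1992, Chapter V). Let $F$ be a continuous real function on a continuum, with $F(x^0)<\eta<\max F$. Then the component of $x^0$ in $\{F\le\eta\}$ contains a point where $F=\eta$.

The first lemma extends to continua the classical fact that a map from a cube to a space of lower dimension has a long fiber.

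**Lemma B.1.** *Let $X_1,\dots,X_{r+1}$ be continua, let $a_j,b_j\in X_j$, and let $\Phi:\prod_jX_j\to\mathbb R^r$ be continuous. Then, for some $j$, a fiber of $\Phi$ contains a continuum whose $j$-th projection contains $a_j$ and $b_j$.*

*Proof.* Extend $\Phi$ continuously to the ambient space. For $\zeta>0$, join $a_j$ to $b_j$ by a path in the open $\zeta$-neighborhood of $X_j$. Let $\Gamma$ be the product of these paths, defined on $[0,1]^{r+1}$.

Cover $\mathbb R^r$ by open sets of diameter less than $\zeta$, with multiplicity at most $r+1$. The components of their preimages under $\Phi\circ\Gamma$ form an open cover of the cube with the same multiplicity bound. Lebesgue's covering theorem states that a finite open cover of $[0,1]^{r+1}$ has multiplicity at least $r+2$ if no member meets two opposite faces (Hurewicz and Wallman, 1941, Chapter IV). Some component therefore meets two opposite faces, say in direction $j$.

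The closure of its image under $\Gamma$ is a continuum on which $\Phi$ oscillates by at most $\zeta$. Its $j$-th projection contains $a_j$ and $b_j$. Let $\zeta\to0$ along a subsequence on which $j$ is fixed and these continua converge in the Hausdorff metric. The limit is the required continuum. ∎

The next lemma moves the product a short distance into a prescribed half-space while keeping the message constant.

**Lemma B.2.** *There are absolute constants $\alpha_0,\eta_0,\gamma_0,C_2>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $0<\eta\le\eta_0$. Take $2r+2$ $\alpha$-families with continuous maps $\phi_j$ into $\mathbb R^r$, an element $q\in G_5$, and a unit linear functional $\lambda$ on $\mathfrak{sl}_2$. Then the product of the families contains a continuum $Z$ on which $\sum_j\phi_j$ is constant and all partial products $qM_1\cdots M_k$ lie in $G_5$. Moreover, writing $M$ for the full product, there are $x,x'\in Z$ with*
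$$qM(x')M(x)^{-1}q^{-1}=\exp v,\qquad\|v\|_F\le C_2\eta,\qquad\lambda(v)\le-\gamma_0\eta .$$

*Proof.* Take $\alpha_0\le1/10$ and $\eta_0\le1/(3C_0)$. Name the families $U_1,A_1,\dots,U_{r+1},A_{r+1}$, in order, and let $m_j$ be the matrix map of $A_j$. Each $U_j$ will be frozen at one point, so its contribution to the message is constant whichever point we choose.

**1. A long fiber.** Choose $a_j\in A_j$ with $|m_j(a_j)|\le\alpha$. By boundary bumping, shrink $A_j$ to a subcontinuum on which $|m_j|\le2$ and which contains $a_j$ and a point $b_j$ with $|m_j(b_j)|=2$.

Apply Lemma B.1 to the sum of the messages of the $A_j$. We obtain a continuum $Z_0\subset\prod_jA_j$ with constant message, an index $j_0$, and points $x^0,\bar x\in Z_0$ whose $j_0$-th coordinates are $a_{j_0}$ and $b_{j_0}$.

**2. A short piece of the fiber.** Put $p_1=1$. By resetting, freeze $U_2,\dots,U_{r+1}$ at points with matrices $o_2,\dots,o_{r+1}$ such that
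$$p_{j+1}:=p_j\,m_j(x^0_j)\,o_{j+1}\in G_\alpha .$$
Define
$$E_j(x)=p_j\,m_j(x_j)\,m_j(x_j^0)^{-1}p_j^{-1},\qquad Q_j=E_1\cdots E_j,\qquad F=\max_j|Q_j| .$$
The product of the factors from $A_1$ through $A_j$ equals $Q_j(x)\,p_j\,m_j(x^0_j)$.

The element $E_{j_0}(\bar x)$ is conjugate, by an element of $G_{2\alpha}$, to $m_{j_0}(a_{j_0})^{-1}m_{j_0}(b_{j_0})$. Hence $|E_{j_0}(\bar x)|\ge1/C_0$, and so $F(\bar x)\ge1/(2C_0)>\eta$.

Since $F(x^0)=0$, boundary bumping gives a continuum $Z_1\subset Z_0$ containing $x^0$ on which $F\le\eta$. It also gives $x^1\in Z_1$ and $k$ with $|Q_k(x^1)|=\eta$. Put $g=Q_k(x^1)$ and $h=g^{-1}Q_{r+1}(x^1)$, so that $|h|\le2\eta$.

**3. Conjugating the first part.** Given $z\in G_1$, freeze $U_1$ at a matrix $o_1$ such that $z_1=qo_1$ is within $\alpha$ of $z$. If $k\le r$, replace $o_{k+1}$ by a matrix $o'$ of the same family with $z_1p_km_k(x_k^0)o'\in G_\alpha$. Write this last product as $z_2p_{k+1}$, so that $|z_2|\le2\alpha$. If $k=r+1$, put $z_2=1$.

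Let $Z$ be $Z_1$ together with the frozen points. On $Z$, the product from $q$ through $A_j$ is
$$z_1Q_j\,p_jm_j(x^0_j)\quad(j\le k),\qquad (z_1Q_kz_1^{-1})\,z_2Q_k^{-1}Q_j\,p_jm_j(x^0_j)\quad(j>k).$$
For products ending at $U_{j+1}$, replace $p_jm_j(x_j^0)$ by $p_{j+1}$, using the second formula when $j\ge k$. By the triangle inequality, all of these products lie in $G_5$.

The full product at $x^1$ times the inverse of the full product at $x^0$ is $z_1gz_1^{-1}z_2hz_2^{-1}$. For small $\eta_0$, its logarithm satisfies
$$v(z)=z(\log g)z^{-1}+\log h+O(\alpha\eta+\eta^2). \tag{5}$$
The implied constant is absolute, and in particular independent of $r$. Also $\|v(z)\|_F\le C_2\eta$ and $\|\log g\|_F\ge\eta$.

**4. Choosing the direction.** For unit $\lambda$ and unit $w\in\mathfrak{sl}_2$, the function $z\mapsto\lambda(zwz^{-1})$ is not constant on $G_1$. Otherwise, differentiation would show that $\lambda$ annihilates every bracket $[v_1,[\dots,[v_i,w]\dots]]$ with $i\ge1$. These brackets span a nonzero ideal, which is all of $\mathfrak{sl}_2$ by simplicity.

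Compactness now gives an absolute $\gamma_0>0$ with
$$\max_{z\in G_1}|\lambda(zwz^{-1}-w)|\ge4\gamma_0\|w\|_F .$$
For small $\alpha_0$ and $\eta_0$, (5) yields a $z\in G_1$ with $|\lambda(v(z))-\lambda(v(1))|\ge2\gamma_0\eta$. One of the two choices thus has $|\lambda(v)|\ge\gamma_0\eta$. Exchanging $x^0$ and $x^1$ replaces $v$ by $-v$, so the sign can be made negative. ∎

**Proof of the proposition.** Let $\alpha$ be smaller than $\alpha_0$ and than the injectivity radius of $G$. Put $\beta=\alpha/(2C_0)$.

**1. One step towards a target.** For $|w|=\beta$, the function $v\mapsto\rho(\exp v,w)$ is smooth on $\|v\|_F\le\beta/2$. Its differential $\lambda_w$ at zero has norm one. Uniformly in $w$,
$$\rho(\exp v,w)\le\beta+\lambda_w(v)+C_\beta\|v\|_F^2 .$$
Fix $\eta\le\eta_0$ with $C_2\eta\le\beta/2$ and $C_\beta C_2^2\eta\le\gamma_0/2$.

Suppose $\rho(\Delta,g)>\beta$. Let $w$ be the point at distance $\beta$ along a minimizing geodesic from $1$ to $\Delta^{-1}g$. The vector $v$ that Lemma B.2 provides for $\lambda_w$ satisfies
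$$\rho(\Delta\exp v,g)\le\rho(\exp v,w)+\rho(\Delta,g)-\beta\le\rho(\Delta,g)-\gamma_0\eta/2 . \tag{6}$$

**2. Visiting a net.** Fix a finite $\beta$-net $g_1,\dots,g_H$ in $G_{15}$, and put $T=\lceil30/(\gamma_0\eta)\rceil$. We process the families from left to right in groups of $2r+2$. We build a reference point $y$, whose current product is $q\in G_5$, and one comparison point $y^i$ for each target $g_i$. Initially $q=1$.

The point $y^i$ agrees with $y$ outside the groups used for $g_i$. Let $q'$ be its current product, and put $\Delta=q'q^{-1}$. When work on $g_i$ begins, $\Delta=1$.

While $\rho(\Delta,g_i)>\beta$, apply Lemma B.2 to the next group, with the current $q$ and the functional of Step 1. Append $x$ to $y$ and $x'$ to $y^i$. The new $q$ lies in $G_5$, and $\Delta$ becomes $\Delta\exp v$. By (6), after at most $T$ groups we reach a value $\Delta_i$ within $\beta$ of $g_i$. Appending common factors afterwards does not change $\Delta_i$.

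This uses at most $HT(2r+2)\le K_0r$ families, where $K_0=4HT$. Freeze each remaining family so that the reference product is reset into $G_\alpha$. Let $Y$ be the product of the continua $Z$ and these frozen points.

**3. Verification.** The set $Y$ is a continuum with constant message. Partial products within one group, or within the frozen remainder, lie in $G_{10}$. This gives assertion 3 with $\Lambda=10(HT+1)$.

Finally, let $q\in G_5$ be the full product at $y$. The full product at $y^i\in Y$ is $\Delta_iq$. For $g\in G_{10}$ we have $gq^{-1}\in G_{15}$, so $\rho(\Delta_i,gq^{-1})\le2\beta$ for some $i$. Hence $\rho(\Delta_iq,g)\le2C_0\beta=\alpha$. ∎

## C Proof of the upper bounds in Theorem 3.1

We build tree networks that are exact on any given grid, and then apply Lemma 4.4. Write $M(I)$ for the transfer matrix across $I$. All intervals and cubes below are dyadic.

**1. The first cycle.** A tree operator of width $k$ can give every cell of a cube of side $k/\omega$ the list of the $k$ speeds in that cube. Its restrictions copy from one child up to side $1/\omega$, and then concatenate the lists of two children adjacent in $x_1$. Its prolongations copy the resulting list.

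**2. One dimension.** Let $K$ be the least power of two with $K^L\ge\omega$. Let $I_t(x)$ be the interval of length $\min(1,K^t/\omega)$ containing $x$. We arrange that in layer $t$ the cell at $x$ determines both $M(I_t(x))$ and the transfer matrix from $x$ to the right end of $I_t(x)$. Step 1 gives this for $t=1$.

The cell keeps the second matrix in four channels. It writes the first into one of $K$ four-channel slots, chosen by the position of $I_t(x)$ within $I_{t+1}(x)$, and writes zero into the other slots. Averaging over $I_{t+1}(x)$ reveals the matrices of all its subintervals, from which both quantities are updated. In layer $L$, formula (1) gives $u_c(x)$. The width is $4K+4$.

**3. Scales in higher dimensions.** Let $K$ be the least power of two with $K^\nu\ge\omega$. Put $e_1=1$ and $e_t=\sum_{i=0}^{L-t}(D-1)^i$ for $2\le t\le L$, so that $\sum_te_t=\nu$. If $L=1$, Step 1 gives every cell the whole medium. Assume then that $L\ge2$.

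Fix a side $s_L=K^{-j}>1/\omega$ with $j\ge0$. For $t=L,\dots,1$, define
$$K_t=\min(K^{e_t},\omega s_t),\qquad s_{t-1}=s_t/K_t .$$
Then $s_0=1/\omega$ and $K_1,K_L\le K$. Moreover,
$$K_t\le K\,K_{t+1}^{D-1}\qquad(2\le t<L). \tag{7}$$
Indeed, $e_t=1+(D-1)e_{t+1}$, and $K_{t+1}<K^{e_{t+1}}$ forces $K_t=1$.

**4. Superpositions spread over transverse cubes.** For a cube $Q$ of side $s_t$, let $I_1,\dots,I_{K_t}$ be the intervals of length $s_{t-1}$ in its projection on the $x_1$-axis. We claim the following for $2\le t\le L$. For arbitrary continuous maps $\psi_{Q,i}:\mathbb R^{2\times2}\to\mathbb R^{9K}$, there is a tree network of width $9K$ whose pre-activation in layer $t$ equals, on every such $Q$,
$$\sum_{i=1}^{K_t}\psi_{Q,i}\big(M(I_i)\big). \tag{8}$$

For $t=2$, Step 1 lets every cell of $Q$ over $I_i$ output $\psi_{Q,i}(M(I_i))$ in the first layer. Then (8) is $K_2$ times the average over $Q$.

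For the induction we use Kolmogorov's theorem. On a compact cube in $\mathbb R^k$, $k\ge2$, there are continuous univariate functions $\varphi_{qj}$ such that every continuous function can be written as $\sum_{q=1}^{2k+1}g_q\big(\sum_j\varphi_{qj}(y_j)\big)$ with continuous $g_q$. The inner functions do not depend on the function represented, so the theorem also applies to vector-valued functions.

Assume the claim for some $t<L$. Let $Q$ have side $s_{t+1}$, and let $I_i$ be one of its intervals. The term $\psi_{Q,i}(M(I_i))$ is a continuous function of the $4K_t$ bounded entries of the matrices of the subintervals of $I_i$. It is therefore a sum of at most $9K_t$ outer functions, each applied to a scalar sum of the form (8).

Exactly $K_{t+1}^{D-1}$ cubes of side $s_t$ lie in $Q$ over $I_i$. By (7), we can distribute the inner sums among them, with at most $9K$ per cube. The induction hypothesis supplies all these inner sums simultaneously in layer $t$. Each cube's activation applies its outer functions and adds the results. Summing over all subcubes of $Q$, which is $K_{t+1}^D$ times the average over $Q$, gives (8) for $t+1$.

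**5. Assembling the field.** In layer $L$, let $\psi_{Q,i}$ write its argument into slot $i$. Every cell of $Q$ then receives the matrices of all $K_L$ intervals of $Q$. Run this construction in parallel for the at most $\nu$ values of $s_L$, and carry $c(x)$ in one more channel.

The interval $[x_1,1]$ consists of the rest of the stratum of $x_1$, followed by intervals whose matrices the cell has received. The construction with $s_L=1$ also supplies $M[0,1]$. The last activation can therefore evaluate (1). The width is at most $9K\nu+1$.

**6. Passing to GELU.** Since $\mathcal C$ is compact, the fields $u_c$ are uniformly Lipschitz, and their $L^2$ norms have a positive lower bound. The norms $\|u_c\|_d$ are then also bounded below for all large $d$. Build the exact tree network on a grid fine enough that its piecewise constant extension has relative error at most $\epsilon/2$ on every refinement. Lemma 4.4 then gives (2).

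For $D=1$ the width is $4K+7\le15\,\omega^{1/L}$. For $D=2,3$ it is at most $9K\nu+6\le24\,\nu\,\omega^{1/\nu}$. ∎

## D Proofs of the lemmas on V-cycles

**Proof of Lemma 4.2.** Let $W_\ell$ map the right-hand side on level $\ell$ to the output on that level, with $W_\ell=0$ beyond the coarsest level. Then
$$W_\ell=N_\ell+\tilde P_\ell W_{\ell+1}\tilde R_\ell .$$
Each of $N_\ell,\tilde P_\ell,\tilde R_\ell$ is built from a bounded number of convolutions and transfers. Its total reach in each coordinate is at most $\kappa h_\ell$ for an absolute integer $\kappa$, and $K^0$ has reach at most $\kappa h_1$. For circular padding, distances are taken modulo one.

Let $m$ be the largest index with $2\kappa h_m\le s$, or $m=1$ if there is none. In either case $h_m>s/(4\kappa)$. Unroll the recursion to level $m$. For $\ell<m$, the term containing $N_\ell$ has reach at most $3\kappa h_\ell<s$, so it does not contribute to the block. The block therefore vanishes if level $m$ is absent, and otherwise factors through $f^m$.

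For an input supported over $I$, the array $f^m$ is supported within $\kappa h_m$ of the slab over $I$. This leaves at most $6\kappa+1$ positions in $x_1$ and $(4\kappa/s)^{D-1}$ transverse positions, each with $n$ channels. The first bound follows.

Now let the input depend only on $x_1$. Moving a node of level $m$ by one step in a transverse direction leaves $f^m$ unchanged, provided both positions are farther than $\kappa h_m$ from the faces normal to that direction. This holds because the convolutions are translation invariant and do not read the padding at those faces. There are thus at most $(2\kappa+3)^{D-1}$ classes of transverse positions, which gives the second bound. ∎

**Proof of Lemma 4.4.**

**1. Removing the dependence on position.** In the first cycle, copy the speed $c_*$ of a corner cell up to the root. Prolong the pair $(c_*,c_*x)$, where $x$ is the center of the current cell. This is a tree operator, since the offset of a child's center depends only on the level and on $e$. Carry these $D+1$ channels through all later layers.

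They determine $x$, because $c_*\ge1-\delta$. By Tietze's theorem, the finitely many maps $\Phi_x^t$ combine into one continuous map $\Phi^t:\mathbb R^{m'}\to\mathbb R^{m'}$, where $m'=m+D+1$.

**2. One bias suffices.** GELU is analytic and is not a polynomial, so there is a $b$ with $\sigma^{(k)}(b)\ne0$ for all $k\ge0$. Differentiating $\sigma(w\cdot z+b)$ in $w$ at $w=0$ produces a nonzero multiple of every monomial in $z$. These derivatives are locally uniform limits of finite differences. Hence, on any compact set, $\Phi^t$ is a uniform limit of sums
$$\sum_{j=1}^pa_j\,\sigma(w_j\cdot z+b),\qquad a_j,w_j\in\mathbb R^{m'} . \tag{9}$$
By adding zero terms, we may use any sufficiently large $p$ in all layers.

**3. One neuron per level.** Refine the grid $p$ times, and set the smoothers on the new levels to zero. Once the original tree operator has produced $z$ on the original grid, prolong the pair $(z,y)$, starting from $y=0$. At the $j$-th refinement use
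$$P_e(z,y)=(z,\;y+e_1\,w_j\cdot z).$$
Let $Q^{(j)}$ be the descendant reached by choosing child $(1,0,\dots,0)$ at step $j$ and child $0$ at every other step. After the activation, its last channel holds $\sigma(w_j\cdot z+b)$.

The next cycle restricts a pair $(v,S)\in\mathbb R\times\mathbb R^{m'}$. On the finest grid, $v$ is that last channel and $S=0$. When undoing refinement $j$, use
$$(v,S)=(v_0,\;S_0+a_jv_1),$$
where the subscripts denote the children $0$ and $(1,0,\dots,0)$. By induction, $v$ is the value at the descendant reached by always choosing child $0$. On the original grid, $S$ is therefore the sum of $a_j$ times the value at $Q^{(j)}$, which is (9). The next original tree operator acts on $S$, with its pointwise $K^0$ absorbed into the last of these restrictions.

**4. Input and output.** The first cycle reaches the original grid by copying from child $0$, which is exact because $c$ is constant on the original cells. The output cycle forms $S$ and copies two of its channels back to the finest grid. The resulting MgNO has width $m'+1=m+D+2$ and $L$ hidden layers.

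Choose (9) to approximate $\Phi^t$ on a compact neighborhood of its exact arguments. As these approximation errors tend to zero, uniform continuity and induction over $t$ give uniform convergence of the output. ∎
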